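\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PrivSprt}{\textsc{PrivSPRT}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{Private Sequential Testing without Partitioning Time:\\ Short Proofs for \PrivSprt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential test decides from the data when to stop sampling, so its stopping time can reveal information about individuals. Zhang, Mei, and Cummings introduced \PrivSprt, a version of Wald's test with Gaussian noise, and stated bounds on its privacy loss, expected sample size, and error rates. Their analysis estimates tail probabilities over a multi-level partition of time and imports a privacy theorem for the sparse vector technique.

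We give short proofs that need neither. The sample size bound follows from Wald's identity and a fair coin, and the error bound from a one-step drift inequality and a geometric series. Both are obtained with the original constants, as consequences of stronger bounds. The original privacy bound is false for worst-case data, as we show by an example. One shift of the noise proves it, with the original constants, on average over data drawn from either hypothesis. The same shift gives a valid worst-case guarantee.
\end{abstract}

\section{Introduction}

In sequential hypothesis testing, an analyst sees observations one at a time and may stop as soon as she can choose between a null hypothesis $H_0$ and an alternative $H_1$. She is judged by her two error probabilities and her two expected sample sizes. Wald's sequential probability ratio test (SPRT) \cite{Wal45} stops when the log-likelihood ratio leaves a fixed interval, and it is optimal by these criteria for simple hypotheses and i.i.d.\ data \cite{WW48}.

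When the observations describe people, the moment of stopping is itself a disclosure: it shows which way the last observation pointed. Differential privacy \cite{DMNS06} limits such disclosures. Zhang, Mei, and Cummings \cite{ZMC22} proposed the private test \PrivSprt, which truncates each log-likelihood ratio and adds Gaussian noise to the running sum and to the thresholds. Their main result has three parts, concerning privacy, sample size, and error rates (Theorems 7, 8, and 9 of the arXiv version). This paper gives a simpler analysis of the same algorithm.

\subsection{Our contribution}

Beyond elementary inequalities, we use only Wald's identity and Hoeffding's lemma.

\begin{itemize}
\item \emph{Sample size.} Whenever the noiseless statistic is above the noisy upper threshold, the test stops with probability at least $1/2$. On average this happens at most twice, so the overshoot is at most two steps. Wald's identity then gives a bound that is stronger than the original one for all parameters (Theorem~\ref{thm:sample}).

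\item \emph{Error rates.} A union bound reduces the error probability to the expected time that a random walk spends above a level. A telescoping sum bounds this time. We recover the original bound for all parameters, from bounds that, unlike the original, tend to zero as the thresholds grow (Theorem~\ref{thm:error}).

\item \emph{Privacy.} We do not prove the original statement in its worst-case form, because it is false. It claims a loss logarithmic in the thresholds, and the loss can be linear (Proposition~\ref{prop:false}). The original proof evaluates the stopping time under $H_0$ and $H_1$ only. We prove the original bound in the corresponding averaged sense (Corollary~\ref{cor:avg}), together with a worst-case bound of the correct linear order (Theorem~\ref{thm:priv}). Both come from shifting two noise variables.
\end{itemize}

\subsection{Related work}

The proofs in \cite{ZMC22} adapt a method from distributed detection \cite{SK16,LM20}. They separate noise from signal with a linearly growing margin, cut time into four ranges, and subdivide some ranges into $k$ further pieces. We know of no other proof of these guarantees for \PrivSprt. Later papers study different tests. Michel, Basu, and Kaufmann \cite{MBK25} calibrate a private SPRT for Bernoulli data by adding time-dependent corrections to the thresholds. Jacobsen et al.\ \cite{JGB26} construct private e-processes by batching.

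Our ingredients have clear precedents. Wald's equation is applied to a noisy stopping rule in private change detection in \cite{ZXZ26}. Araman and Glynn \cite{AG06} obtain tail asymptotics for the maximum of a perturbed random walk by renewal theory. Their Proposition~6 contains an asymptotic counterpart of the prefactor in our bound \eqref{eq:err1}, which we derive by a standard Foster--Lyapunov drift argument \cite{MT09}.

Shifting the threshold noise and the last query noise is the classical proof of the sparse vector technique \cite{DNR09,LSL17}. Its R\'enyi version, in which the expected stopping time appears, is due to Zhu and Wang \cite{ZW20}, and our privacy proof follows their outline. The saving for queries that all move in one direction appears in \cite{LSL17}, and two thresholds are handled without composition in \cite{MBK25}. We absorb the threshold's likelihood ratio exactly, by moving the threshold, so higher moments of the stopping time never arise. Ex-post guarantees for the Gaussian sparse vector technique are given in \cite{LPB24}.

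\section{Preliminaries}

This section fixes notation and states the tools we use. We write $x^+=\max\{x,0\}$, and $\E[Y;B]=\E[Y\one_B]$ for an event $B$.

\subsection{Sequential hypothesis testing}

The data form a stream $X=(x_1,x_2,\ldots)$. Under $H_i$ its entries are i.i.d.\ with density $f_i$, and we write $\Prob_i$ and $\E_i$. Fix $A>0$. Let $y_t$ be $\log(f_1(x_t)/f_0(x_t))$ truncated to $[-A,A]$, and put
\[
\ell_t=y_1+\cdots+y_t,\qquad \ell_0=0,\qquad \mu_0=-\E_0[y_1],\qquad \mu_1=\E_1[y_1].
\]
We assume $\mu_0,\mu_1>0$, as the bounds of \cite{ZMC22} implicitly do. For $0\le c<1$ define
\[
\theta_i=\frac{2\mu_i}{A^2},\qquad \rho_i(c)=1-\exp\Big(-\frac{(1-c)\mu_i^2}{2A^2}\Big),\qquad \rho_i=\rho_i(0).
\]
Since $1-e^{-x}\le x$ and $\mu_i\le A$,
\begin{equation}\label{eq:rho}
\frac1{\rho_i(c)}\ \ge\ \frac1{\rho_i}\ \ge\ \frac{4}{\theta_i\mu_i}=\frac{2A^2}{\mu_i^2}\ \ge\ \frac{2A}{\mu_i}\ \ge\ 2 .
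\end{equation}

\begin{fact}[Wald's identity \cite{Wal44}]
Let $y_1,y_2,\ldots$ be i.i.d., integrable, and adapted to a filtration $(\mathcal F_t)$, with $y_t$ independent of $\mathcal F_{t-1}$. Then $\E[\ell_\nu]=\E[y_1]\,\E[\nu]$ for every bounded stopping time $\nu$.
\end{fact}

\begin{fact}[Hoeffding's lemma \cite{Hoe63}]
If $|y|\le A$, then $\E[e^{\lambda y}]\le\exp(\lambda\E[y]+\lambda^2A^2/2)$ for all real $\lambda$.
\end{fact}

\subsection{Differential privacy}

Two streams are \emph{neighbors} if they differ in at most one entry. For $\alpha>1$, the R\'enyi divergence of two discrete distributions is $D_\alpha(p\|p')=\frac1{\alpha-1}\log\sum_o p(o)^\alpha p'(o)^{1-\alpha}$.

\begin{definition}[R\'enyi differential privacy \cite{Mir17}]\label{def:rdp}
An algorithm $\cM$ is $(\alpha,\eps)$-RDP if $D_\alpha(\cM(X)\|\cM(X'))\le\eps$ for all neighbors $X,X'$.
\end{definition}

Let $L_{s,r}(z)=\exp((rz-r^2/2)/s^2)$ be the ratio of the densities of $\cN(r,s^2)$ and $\cN(0,s^2)$. For $Z\sim\cN(0,s^2)$ and $g\ge0$,
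\begin{equation}\label{eq:gauss}
\E[g(Z+r)]=\E[L_{s,r}(Z)g(Z)],\qquad L_{s,r}^{\alpha}=e^{\alpha(\alpha-1)r^2/(2s^2)}L_{s,\alpha r}.
\end{equation}

\section{Private Sequential Hypothesis Testing}

Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:results} states each original guarantee and the result that implies or replaces it. Complete proofs are in Appendix~\ref{app}.

\subsection{\PrivSprt\ algorithm}\label{sec:algo}

Algorithm~\ref{alg} is the test of \cite{ZMC22}. We have reversed the signs of the noise variables in the lower comparison, which does not change their law. We write $\cM(X)=(T,d)$ for its output and put $\sigma^2=\sigma_1^2+\sigma_2^2$.

\begin{algorithm}[ht]
\caption{\PrivSprt\ \cite{ZMC22}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} stream $X$, densities $f_0,f_1$, positive parameters $a,b,A,\sigma_1,\sigma_2$
\State Draw $Z_a,Z_b\sim\cN(0,\sigma_1^2)$ \Comment{all draws are independent}
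\For{$t=1,2,\ldots$}
\State Draw $Z^a_t,Z^b_t\sim\cN(0,\sigma_2^2)$
\State Set $U_t=\ell_t+Z_t^b-(b+Z_b)$ and $V_t=-\ell_t+Z_t^a-(a+Z_a)$
\If{$U_t>0$} stop with $T=t$ and $d=1$ (reject $H_0$)
\ElsIf{$V_t>0$} stop with $T=t$ and $d=0$ (accept $H_0$)
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

None of our arguments depends on which comparison is made first. We may therefore exchange $(\ell,b,U)$ with $(-\ell,a,V)$, and we refer to this as \emph{symmetry}.

\subsection{Theoretical results on privacy, sample size, and error rates}\label{sec:results}

\paragraph{Privacy.}
For $\alpha,\gamma>1$ and $c\in(0,1)$, Theorem 7 of \cite{ZMC22} asserts $(\alpha,\eps^*)$-RDP with
\begin{equation}\label{eq:P}\tag{P}
\eps^*=\frac{\alpha\gamma/(\gamma-1)-1}{\alpha-1}\cdot\frac{2\alpha A^2}{\sigma_1^2}+\frac{4\alpha A^2}{\sigma_2^2}+\frac{2\log\max\{T_A,T_B\}}{\gamma(\alpha-1)}.
\end{equation}
Here $T_B=\E[(B^+)^\gamma]$ with $B=1+\rho_1(c)^{-1}+\frac{5(b+Z_b)+3\sqrt2\sigma_2}{2\mu_1}$, and $T_A$ is defined likewise from $a,Z_a,\mu_0,\rho_0(c)$.\footnote{The original has $B^\gamma$, which need not be defined when $B<0$. Using $|B|$ in place of $B^+$ would affect none of our conclusions.}

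What the shift argument controls is a stopping time on the actual stream. Let $\tau(X)$ be the expected sample size, over the noise alone, when the test is run on the fixed stream $X$ with $a$ and $b$ both increased by $2(\alpha+1)A$.

\begin{theorem}[Privacy]\label{thm:priv}
Let $\alpha>1$, and put
\[
\eps_0=\frac{2\alpha A^2}{\sigma_1^2}+\frac{2\alpha A^2}{\sigma_2^2},\qquad
K=1+\exp\Big(\frac{\alpha A(a+b+4\alpha A)}{\sigma_2^2}+\frac{\alpha^2A^2\sigma_1^2}{\sigma_2^4}\Big).
\]
For every stream $X$ and every neighbor $X'$, both $D_\alpha(\cM(X)\|\cM(X'))$ and $D_\alpha(\cM(X')\|\cM(X))$ are at most
\[
\eps(X):=\eps_0+\frac{\log\min\{\tau(X),K\}}{\alpha-1}.
\]
In particular, \PrivSprt\ is $(\alpha,\eps_0+\frac{\log K}{\alpha-1})$-RDP.
\end{theorem}

\begin{corollary}\label{cor:avg}
For $i=0,1$ and all $\alpha,\gamma,c$ as above, $\frac1{\alpha-1}\log\E_i\big[e^{(\alpha-1)\eps(X)}\big]\le\eps^*$.
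\end{corollary}

Thus \eqref{eq:P} holds on average under either hypothesis, even if the altered entry and its new value are chosen after seeing the whole stream. Definition~\ref{def:rdp} asks for more, since it also covers streams with no drift. For those, \eqref{eq:P} can fail.

\begin{proposition}\label{prop:false}
Let $f_0$ and $f_1$ be the densities of $\cN(0,1)$ and $\cN(1,1)$, and fix $A,\sigma_1,\sigma_2,\alpha$. There is a constant $C$ such that, for every $a=b>0$, some neighbors $X,X'$ satisfy
\[
D_\alpha(\cM(X')\|\cM(X))\ge\frac{Ab}{2\sigma_2^2}-C.
\]
\end{proposition}

For fixed $\gamma$ and $c$ we have $\eps^*=O(\log b)$, so \PrivSprt\ is not $(\alpha,\eps^*)$-RDP when $a=b$ is large. The proposition also shows that the linear growth of $\log K$ cannot be avoided.

\paragraph{Sample size.}
Theorem 8 of \cite{ZMC22} states that, for all $k\in\mathbb N$ and $c\in(0,1)$,
\begin{equation}\label{eq:S}\tag{S}
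\E_1[T]\le1+\Big(1+\frac1{2(k+1)}\Big)\frac{b}{(1-c)\mu_1}+\frac{k+1}{\rho_1(c)}+\frac{3\sqrt2\,\sigma}{4(1-c)\mu_1},
\end{equation}
and likewise for $\E_0[T]$ with $a,\mu_0,\rho_0(c)$.\footnote{The subscripts of $\rho$ are mismatched in the printed statement. As in its proof, the bound under $H_i$ uses the $\rho$ formed from $\mu_i$.} That paper avoids Wald's identity because the noisy statistic is not a random walk. However, $T$ is still a stopping time for the noiseless walk $\ell_t$, once the noise is included in the filtration.

\begin{theorem}[Sample size]\label{thm:sample}
\PrivSprt\ satisfies
\[
\E_1[T]\le\frac{b+2A+\sigma_1/\sqrt{2\pi}}{\mu_1},\qquad
\E_0[T]\le\frac{a+2A+\sigma_1/\sqrt{2\pi}}{\mu_0}.
\]
In particular, \eqref{eq:S} and its counterpart under $H_0$ hold.
\end{theorem}

The coefficient of $b/\mu_1$ is exactly one, and $\sigma_2$ does not appear. The proof needs only that the query noise is nonnegative with probability at least $1/2$. It therefore also covers Laplace noise, with $\E[Z_b^+]$ in place of $\sigma_1/\sqrt{2\pi}$.

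\paragraph{Error rates.}
Theorem 9 of \cite{ZMC22} states that, for all integers $k\ge1$ and $c\in(0,1)$,
\begin{equation}\label{eq:E}\tag{E}
\Prob_0[d=1]\le\frac{2e^{-(1-c)\theta_0b}}{\rho_0(c)}\Big(1+ke^{\frac1{8k}}+ke^{\frac1{4k+3}}\Big)+\frac{\sqrt2\,\sigma}{4(1-c)\mu_0},
\end{equation}
and likewise for $\Prob_1[d=0]$.\footnote{We place the parentheses as in the last display of the original proof. If $ke^{1/(4k+3)}$ is read as a separate summand, the bound exceeds $1$ and is trivial.}

\begin{theorem}[Error rates]\label{thm:error}
\PrivSprt\ satisfies
\begin{align}
\Prob_0[d=1]&\le\rho_0^{-1}\exp(-\theta_0b+\theta_0^2\sigma^2/2),\label{eq:err1}\\
\Prob_0[d=1]&\le\frac{\exp(-\lambda b+\lambda^2\sigma^2/2)}{\sqrt{2\pi}\,\lambda\sigma\cdot\lambda\mu_0(1-\lambda/\theta_0)}\qquad\text{for all }0<\lambda<\theta_0.\label{eq:err2}
\end{align}
The same bounds hold for $\Prob_1[d=0]$ with $a,\mu_1,\theta_1,\rho_1$. In particular, \eqref{eq:E} and its counterpart under $H_1$ hold.
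\end{theorem}

In \eqref{eq:E} the noise contributes an additive term that no threshold can reduce. In Theorem~\ref{thm:error} it contributes a factor, so any error level can be certified without simulation. For example, $b\ge\theta_0^{-1}\log\frac1{\beta\rho_0}+\theta_0\sigma^2/2$ ensures a Type~I error of at most $\beta$.

\section{Numerical Results}

Table~\ref{tab} evaluates the bounds for testing $\mathrm{Ber}(0.7)$ against $\mathrm{Ber}(0.3)$ with $A=0.5$, $\sigma_1=10$, $\sigma_2=20$, and $a=b=150$. Here $\mu_0=\mu_1=0.2$. The entries come from the formulas and involve no simulation.

\begin{table}[ht]
\centering
\caption{The original bounds, optimized over $k,c,\gamma$, and the bounds proved here.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \eqref{eq:P}, \eqref{eq:S}, \eqref{eq:E} & Theorems \ref{thm:priv}--\ref{thm:error}\\
\midrule
RDP parameter at $\alpha=10$ & $>1.77$ & $<0.52$ (worst case)\\
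Expected sample size & $>1009$ & $<775$\\
Error probability & $>1$ & $<2.1\times10^{-10}$ (with $\lambda=0.3$)\\
\bottomrule
\end{tabular}
\end{table}

The first row shows that, for moderate thresholds, Theorem~\ref{thm:priv} can certify the value \eqref{eq:P} even in the worst case.

\appendix

\section{Omitted Proofs}\label{app}

The proofs of the three theorems are independent of one another.

\subsection{Proof of privacy}

Let $q(x)=\Prob[\cN(0,\sigma_2^2)>x]$.

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix a stream, condition on $Z_a,Z_b$, and let $w=(a+Z_a+b+Z_b)/2$. The gaps $b+Z_b-\ell_t$ and $a+Z_a+\ell_t$ add up to $2w$, so one of them is at most $w$. Each step therefore stops the test with probability at least $q(w)$. Hence $T$ is almost surely finite and
\begin{equation}\label{eq:halt}
\E[T\mid Z_a,Z_b]\le1/q(w).
\end{equation}

\emph{The shift.} If $X'$ differs from $X$ in entry $j$, its statistic is $\ell'_t=\ell_t+\Delta\one\{t\ge j\}$ with $|\Delta|\le2A$. By symmetry assume $\Delta\ge0$. Let $N_t=Z^b_t$ for $t<j$, and $N_t=Z^a_t$ for $t\ge j$.

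Fix $t$. Replace $X$ by $X'$, and add $\Delta$ to $Z_b$ and to $N_t$. No $U_s$ or $V_s$ with $s<t$ increases, while $U_t$ and $V_t$ are unchanged. So a run with output $o=(t,d)$ keeps that output. Let $p,p'$ be the laws of $\cM(X),\cM(X')$. By \eqref{eq:gauss} and H\"older's inequality, with $\Lambda_t=L_{\sigma_1,\Delta}(Z_b)L_{\sigma_2,\Delta}(N_t)$,
\[
p(o)^\alpha\le\E[\Lambda_t;\cM(X')=o]^\alpha\le p'(o)^{\alpha-1}\,\E[\Lambda_t^\alpha;\cM(X')=o].
\]
Put $r=\alpha\Delta$ and $L=L_{\sigma_2,r}$. Divide by $p'(o)^{\alpha-1}>0$, sum over $o$, and apply \eqref{eq:gauss} again:
\begin{equation}\label{eq:key}
e^{(\alpha-1)(D_\alpha(p\|p')-\eps_0)}\le\E\big[L_{\sigma_1,r}(Z_b)L(N_T)\big]=\tilde\E[L(N_T)].
\end{equation}
The middle expectation refers to the run on $X'$, and $\tilde\E$ to the run on $X'$ with $b$ replaced by $b+r$.

\emph{The bound by $\tau$.} The event $\{T\ge t\}$ is independent of $N_t$. So for $g\ge0$,
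\begin{equation}\label{eq:last}
\tilde\E[g(N_T)]\le\sum_{t\ge1}\tilde\E[g(N_t);T\ge t]=\tilde\E[T]\,\E[g(N_1)].
\end{equation}
Taking $g=L$ bounds \eqref{eq:key} by $\tilde\E[T]$. Increasing $a$ or $b$ can only delay stopping. Since $r\le2\alpha A$ and $|\ell'_t-\ell_t|\le2A$, we get $\tilde\E[T]\le\min\{\tau(X),\tau(X')\}$.

\emph{The bound by $K$.} Now $w=(a+Z_a+b+r+Z_b)/2$. Apply \eqref{eq:last} conditionally on $Z_a,Z_b$ to $g(z)=L(z)\one\{z>w+r\}$. By \eqref{eq:gauss} its mean is $q(w)$, so by \eqref{eq:halt} the right side of \eqref{eq:last} is at most $1$. Since $L$ is nondecreasing and $w$ is Gaussian with variance $\sigma_1^2/2$,
\[
\tilde\E[L(N_T)]\le1+\E[L(w+r)]=1+\exp\Big(\frac{r(a+b+2r)}{2\sigma_2^2}+\frac{r^2\sigma_1^2}{4\sigma_2^4}\Big)\le K.
\]
Both bounds are symmetric in $X$ and $X'$, so they also hold for $D_\alpha(p'\|p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
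By symmetry take $i=1$. Let $R=T_B^{1/\gamma}\ge\E[B^+]$. By \eqref{eq:rho} and the inequality $1+2x^2\ge3x$ for $x\ge1$, we have $\mu_1B\ge3A+b+\sigma_2+\frac52Z_b$. Hence
\[
\mu_1R\ge\max\{3A+b+\sigma_2,\ \sigma_1/\sqrt{2\pi}\},\qquad\text{and so }R\ge3.
\]
Let $s=(\alpha-1)A/\sigma_2$. Theorem~\ref{thm:sample}, applied with the increased thresholds, and $\max\{1,2s\}\le e^{s^2}$ give
\[
\E_1[\tau(X)]\le\frac{b+6A+2s\sigma_2+\sigma_1/\sqrt{2\pi}}{\mu_1}\le3Re^{s^2}\le R^2e^{s^2}.
\]
This suffices, because \eqref{eq:P} gives $(\alpha-1)(\eps^*-\eps_0)\ge2\alpha(\alpha-1)A^2/\sigma_2^2+2\log R\ge s^2+2\log R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $n=\lceil1/q(b)\rceil$ and $m=\lceil1/q(b-A/2)\rceil$. The log-likelihood ratio is $x-1/2$, so we may choose $X$ with every $y_t=0$. Obtain $X'$ by changing $y_{n+1}$ to $A$. Let $P$ and $P'$ be the probabilities of $\{n<T\le n+m\}$ on $X$ and on $X'$.

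On $X$, the time $T$ is geometric given $Z_a,Z_b$. So $\Prob[T=t]$ is nonincreasing in $t$, and hence at most $1/t$. Comparing Gaussian densities gives $q(x+u)\le e^{-ux/\sigma_2^2}q(x)$ for $u\ge0$. Therefore
\[
P\le\frac mn\le\frac{2q(b)}{q(b-A/2)}\le2\exp\Big(-\frac{A(b-A/2)}{2\sigma_2^2}\Big).
\]

On $X'$, condition on values $Z_a\ge0$ and $0\le Z_b\le A/2$. This range has a positive probability that does not depend on $b$. The test survives $n$ steps with probability at least $(1-q(b))^{2n}\ge4^{-4}$, since $q(b)\le1/2$ and $n\le2/q(b)$. Each later step stops it with probability at least $q(b-A/2)$, so it stops within $m$ more steps with probability at least $1-1/e$. Thus $P'\ge\kappa$ for some $\kappa>0$ independent of $b$.

By H\"older's inequality, $D_\alpha(\cM(X')\|\cM(X))\ge\frac1{\alpha-1}\log\big((P')^\alpha P^{1-\alpha}\big)\ge\frac{\alpha\log\kappa}{\alpha-1}-\log P$, which proves the claim.
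\end{proof}

\subsection{Proof of sample size}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By symmetry we treat $H_1$. Let $h=b+Z_b$, and let $J$ count the times $1\le t\le T$ with $\ell_t>h$. The event $\{T\ge t,\ \ell_t>h\}$ is independent of $Z^b_t$, and together with $Z_t^b\ge0$ it forces $T=t$. Hence
\[
\E_1[J]=\sum_{t\ge1}\Prob_1[T\ge t,\ \ell_t>h]\le2\sum_{t\ge1}\Prob_1[T=t]\le2.
\]
At any time $t\le T$, the walk has made at most $J$ steps since it was last at or below $h^+$, so $\ell_t\le h^++AJ$. Let $\mathcal F_t$ be generated by $Z_a,Z_b$ and by the data and query noise up to time $t$. Wald's identity for the stopping time $\min\{T,n\}$ gives
\[
\mu_1\E_1[\min\{T,n\}]\le\E[h^+]+2A\le b+\sigma_1/\sqrt{2\pi}+2A.
\]
Letting $n\to\infty$ proves the bound. It implies \eqref{eq:S} term by term, since $2A/\mu_1\le1/\rho_1(c)$ by \eqref{eq:rho} and $\sigma_1/\sqrt{2\pi}\le3\sqrt2\,\sigma/4$.
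\end{proof}

\subsection{Proof of error rate}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
By symmetry we treat $H_0$, and we drop the subscript $0$. Let $W\sim\cN(0,\sigma^2)$ be independent of the data. Each $Z^b_t-Z_b$ has the law of $W$, so
\[
\Prob[d=1]\le\sum_{t\ge1}\Prob[U_t>0]=\sum_{t\ge1}\Prob[\ell_t+W>b]=:S.
\]
Hoeffding's lemma gives $\E[e^{\lambda y_t}]\le e^{-\eta(\lambda)}$, where $\eta(\lambda)=\lambda\mu(1-\lambda/\theta)$. This bound equals $1$ at $\lambda=\theta$ and $1-\rho$ at $\lambda=\theta/2$.

\emph{Proof of \eqref{eq:err1}.} Let $M_t=e^{\theta(\ell_t+W-b)}$ and $F_t=\min\{M_t,\sqrt{M_t}\}$. Then
\[
\E[F_{t+1}\mid W,x_1,\ldots,x_t]\le\min\{M_t,(1-\rho)\sqrt{M_t}\}\le F_t-\rho\,\one\{M_t>1\},
\]
because $F_t=M_t$ when $M_t\le1$, and $F_t=\sqrt{M_t}>1$ otherwise. Taking expectations and telescoping gives $\rho S\le\E[F_0]\le\E[M_0]=e^{-\theta b+\theta^2\sigma^2/2}$.

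\emph{Proof of \eqref{eq:err2}.} The density of $W$ at $x$ is at most $e^{\lambda^2\sigma^2/2-\lambda x}/(\sqrt{2\pi}\,\sigma)$. Integrating gives
\[
\Prob[W>x]\le\frac{e^{\lambda^2\sigma^2/2-\lambda x}}{\sqrt{2\pi}\,\lambda\sigma}\qquad\text{for all real }x.
\]
Put $x=b-\ell_t$, average over the data, and use $\sum_{t\ge1}\E[e^{\lambda\ell_t}]\le\sum_{t\ge1}e^{-t\eta(\lambda)}\le1/\eta(\lambda)$.

\emph{The constants in \eqref{eq:E}.} The right side of \eqref{eq:E} is at least $u+v$, where, with $z=\theta\sigma/3$,
\[
u=\frac{6e^{-\theta b}}{\rho}\ge\frac{24e^{-\theta b}}{\theta\mu},\qquad v=\frac{\sigma}{\sqrt8\,\mu}=\frac{3z}{\sqrt8\,\theta\mu}.
\]
If $z\le0.6$, then $e^{\theta^2\sigma^2/2}\le e^{1.62}<6$, so \eqref{eq:err1} is at most $u$. If $z\ge2$, then $v>1$, because $\theta\mu\le2$. For $0.6\le z\le2$, put $G=9e^{-\theta b/3}/(2\theta\mu)$. Bound \eqref{eq:err2} at $\lambda=\theta/3$ and the AM--GM inequality give
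\[
\Prob[d=1]\le G\,\frac{e^{z^2/2}}{\sqrt{2\pi}\,z},\qquad u+v\ge3(uv^2/4)^{1/3}\ge G\,(2z^2)^{1/3}.
\]
It remains to check that $z^{-5}e^{3z^2/2}\le2(2\pi)^{3/2}$ on $[0.6,2]$. The left side is log-convex and is below $23$ at both endpoints, while the right side exceeds $31$.
\end{proof}

\end{document}
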